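# The Price of Nonnegativity for Data in a Circular Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Tan analyzed nonnegative matrix factorization (NMF) for data lying in circular cones, and their sharpest results assume that the cones are contained in the nonnegative orthant. We ask how many extra factors NMF needs on such data to match the unconstrained singular value decomposition (SVD). The answer depends on the *margin* ρ ≥ 1 of the cone, the smallest entry of its unit axis divided by the sine of its size angle. For $N$ data points in one cone, a randomized polynomial-time algorithm matches the rank-$K$ SVD with
$$O\big(Ke^{-c\rho^2}+\min\{K,\log N\}/\rho^2\big)$$
extra factors, in any ambient dimension. For $N\ge K^4$, we show that this is optimal up to the leading constant and the constant in the exponent. In particular, the margin at which nonnegativity becomes free has order $\sqrt{\min\{K,\log N\}}$. Above it, the algorithm returns a globally optimal NMF. For $K$ cones contained in the orthant, $O(K)$ factors match the rank-$K$ SVD.

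## I. Introduction

Given $V\in\mathbb R_+^{F\times N}$ and an inner dimension $K$, NMF seeks $W\in\mathbb R_+^{F\times K}$ and $H\in\mathbb R_+^{K\times N}$ minimizing $\|V-WH\|_{\rm F}$. Without the sign constraints, the minimum is attained by the truncated SVD $V_K$. With them, the problem is NP-hard [2], even for $K=2$ [3]. The constraints also cost factors. The *nonnegative rank* $\operatorname{rank}_+(V)$, the least inner dimension of an exact NMF, is unbounded already on matrices of rank three [5].

Liu and Tan [1] assume that the columns of $V$ lie in $K$ well-separated circular cones with size angles $\alpha_j$. By clustering the columns and computing a rank-one NMF of each cluster, they obtain relative error at most $\max_j\sin\alpha_j$. For their tightness and model selection results [1, Theorems 8 and 9], they further assume that the cones are contained in the nonnegative orthant. There, containment serves to remove a projection step from a sampling model. We study what it implies for NMF itself: *if the data lie in a circular cone that fits inside the orthant, what does nonnegativity still cost?*

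### A. Main Contributions

*1) The number of extra factors.* A cone with unit axis $u$ and size angle α has margin $\min_i u(i)/\sin\alpha$. It is contained in the orthant exactly when its margin is at least one. Let $\Delta(K,N,\rho)$ be the largest value of $\operatorname{rank}_+(V)-K$, over all $F$ and all rank-$K$ matrices $V$ whose $N$ columns lie in a circular cone of margin at least ρ. Put $\ell:=\min\{K,\log N\}$. We prove that, for all $\rho\ge1$,
$$\Big\lfloor c\Big(Ke^{-C\rho^2}+\frac{\ell}{\rho^2}\Big)\Big\rfloor\le\Delta(K,N,\rho)\le\Big\lfloor C\Big(Ke^{-c\rho^2}+\frac{\ell}{\rho^2}\Big)\Big\rfloor. \tag{1}$$
Here $c,C>0$ are absolute constants, and the lower bound assumes $N\ge K^4$. The lower bound applies to all nonnegative factorizations, including those whose basis vectors leave the column space of $V$.

*2) Error bounds.* The upper bound is algorithmic and applies to data of any rank. With the same number of extra factors, we attain error at most $\|V-V_K\|_{\rm F}$ (Theorem 3). When $\rho\ge C\sqrt\ell$, no extra factor is used, so the NMF problem is solved optimally (Corollary 6). Theorem 7 treats the $K$-cone model of [1].

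### B. Related Work

*1) Rank versus nonnegative rank.* The two coincide for rank at most two [4]. In general, their equality is a nested polytope problem [2], [6]. A regular simplex circumscribed about the unit ball of $\mathbb R^{K-1}$ has circumradius $K-1$, so the classical nesting argument requires a margin of order $K$. So and Xu [7] give a sufficient condition of a similar kind for completely positive factorizations. We reduce the required margin to order $\sqrt\ell\le\sqrt K$ and show that this is sharp.

For a fixed margin $\rho>1$, the bound $\operatorname{rank}_+(V)=O(K)$ follows from the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski [8]. Our treatment of bounded margins is a short variant based on Kashin's theorem [9], in the dual form used in [10]. The substance of (1) is the decay in ρ and the matching lower bound. We know of no earlier result of this kind.

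*2) NMF algorithms.* The guarantees in [1], for near-separable NMF [11], and for minimum-volume NMF [12] are stated in terms of a noise level. Those for orthogonal NMF [13] compare with the best orthogonal factorization. Ours compare with the SVD, with approximation ratio one. Converting a spectral factorization into a nonnegative one, by truncation [14] or rotation [15], is an established heuristic. Our algorithm follows a random rotation with a nonlinear correction.

*3) Techniques.* Finding long vectors with small coordinates in a subspace is a classical problem [16]; we need an entire well-conditioned basis of them. Lemma 10 is in the spirit of the work of Gluskin and Litvak on polytopes with few vertices [17]. The blockwise approximation of a ball used with it is standard [18]. Lemma 9 adapts the counting argument behind matrix rigidity [19].

### C. Notations

We write $|x|$ for the Euclidean norm, and $x^+,x^-\ge0$ for the positive and negative parts of $x$. For a matrix, $\|\cdot\|_2$ is the spectral norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are *entrywise* norms. Singular values $\sigma_i$ are in decreasing order. Inequalities are entrywise, except that $\preceq$ is the semidefinite order. The all-ones vector is $\mathbf 1$, and $[k]:=\{1,\dots,k\}$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The absolute constants $c,C$ may change from line to line.

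## II. Problem Formulation

We first describe the geometric assumption, and then collect the published results used in the proofs.

### A. The Geometric Assumption on $V$

**Definition 1.** For a unit vector $u\in\mathbb R_+^F$ and $\alpha\in(0,\pi/2)$, the *circular cone* of [1] is
$$\mathcal C(u,\alpha):=\{x\ne0:\ u^Tx\ge|x|\cos\alpha\}.$$
Its *margin* is $\min_i u(i)/\sin\alpha$.

The cone is generated by a ball:
$$\mathcal C(u,\alpha)=\{t(u+e):\ t>0,\ |e|\le\sin\alpha\}. \tag{2}$$
Hence it lies in the orthant if and only if its margin is at least one. This is the condition in [1, Lemma 10].

We assume that the columns $v_1,\dots,v_N$ of $V$ lie in a cone of margin at least $\rho\ge1$. The cone need not be given. By (2), with $v_0=u/\sin\alpha$, a cone of largest margin is found by the convex program
$$\max\ \rho\quad\text{subject to}\quad v_0\ge\rho\mathbf 1,\quad t_n\ge0,\quad |t_nv_n-v_0|\le1\ \ (n\in[N]). \tag{3}$$
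In statements about running time, we treat the SVD and convex minimization as polynomial-time primitives.

### B. Useful Lemmas

**Lemma 1** (Standard estimates [20], [21], [22]).

(a) If $g$ is standard Gaussian and $f$ is 1-Lipschitz, then $\mathbb Ee^{\lambda(f(g)-\mathbb Ef(g))}\le e^{\lambda^2/2}$ for all real λ. Moreover, $\operatorname{Var}f(g)\le\mathbb E|\nabla f(g)|^2$.

(b) A standard Gaussian $k\times m$ matrix with $m\le k$ satisfies $\mathbb E\sigma_m\ge\sqrt k-\sqrt m$ and $\mathbb E\sigma_1\le\sqrt k+\sqrt m$.

(c) If $O$ is uniform on $SO(k)$, $k\ge3$, and $f$ is 1-Lipschitz in the Frobenius norm, then $\mathbb P(|f(O)-\mathbb Ef(O)|\ge t)\le2e^{-ckt^2}$.

(d) For independent integrable random vectors $\xi_j$ and independent uniform signs $\epsilon_j$, symmetrization and contraction give
$$\mathbb E\sup_{|\theta|=1}\sum_j|\theta^T\xi_j|\le\sup_{|\theta|=1}\sum_j\mathbb E|\theta^T\xi_j|+2\,\mathbb E\Big|\sum_j\epsilon_j\xi_j\Big|.$$

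(e) Any subset of a ball of radius $R$ in a $d$-dimensional normed space contains a δ-net of itself with at most $(1+2R/\delta)^d$ points.

**Lemma 2** (Kashin [9]). There is $c_0>0$ such that a uniformly random $B\in\mathbb R^{2k\times k}$ with orthonormal columns satisfies, with probability at least $1/2$,
$$\|Bx\|_1\ge c_0\sqrt k\,|x|\quad\text{for all }x\in\mathbb R^k.$$

## III. Upper Bounds

In this section, we present the error bound for one cone and then extend it to several cones.

**Theorem 3.** Suppose the columns of $V$ lie in a circular cone of margin at least $\rho\ge1$, and let $1\le K\le\operatorname{rank}(V)$. In expected polynomial time, one can find $W,H\ge0$ with inner dimension at most
$$K+\big\lfloor C\big(Ke^{-c\rho^2}+\ell/\rho^2\big)\big\rfloor$$
such that $\|V-WH\|_{\rm F}\le\|V-V_K\|_{\rm F}$. If $\rho\ge4$, then $WH=V_K$.

Two lemmas prepare the proof. The first gives a basis of a subspace whose vectors have small entries, and in which the data have small coefficients. It is proved in Appendix A.

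**Lemma 4** (Flat basis). There is an absolute constant $L\ge1$ with the following property. Let $A\in\mathbb R^{F\times k}$ have orthonormal columns, and let $x_1,\dots,x_N$ lie in the unit ball of $\mathbb R^k$. Let $I_1,\dots,I_d$ partition $[k]$ into nonempty sets of size at most $2k/d$, and put
$$\Gamma^2:=\log(2k/d)+\min\{k,\log N\}/d.$$
A randomized polynomial-time procedure produces, with probability at least $1/2$, an invertible $M\in\mathbb R^{k\times k}$ such that $\|AM\|_\infty\le L$ and
$$\sum_{b=1}^d\max_{j\in I_b}|(M^{-1}x_n)_j|\le C\,\frac dk\,\Gamma\qquad(n\in[N]). \tag{4}$$

**Lemma 5.** Let $A$ and the $x_n$ be as in Lemma 4, and let $v_0\ge\rho\mathbf 1$ with $\rho\ge1$. The matrix with columns $v_0+Ax_n$ has an exact NMF, computable in expected polynomial time, with inner dimension at most
$$k+\big\lceil C\big(ke^{-c\rho^2}+\min\{k,\log N\}/\rho^2\big)\big\rceil.$$

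*Proof.* Let $c_1>0$ be a small constant chosen below. Fix $\rho_0\geq 1$ with $2e^{-c_1\rho_0^2}+1/(c_1\rho_0^2)\le1$.

*Case 1: $\rho\ge\rho_0$.* Set
$$d:=\big\lceil2ke^{-c_1\rho^2}+\min\{k,\log N\}/(c_1\rho^2)\big\rceil.$$
Then $1\le d\le k$ and $\Gamma^2\le2c_1\rho^2$. We apply Algorithm 1.

> **Algorithm 1: Exact NMF from a flat basis**
>
> **Input:** $v_0$, $A$, $x_1,\dots,x_N$, ρ, $d$.
> **Output:** Nonnegative factors with inner dimension $k+d$.
>
> 1. Split $[k]$ into $d$ sets $I_b$ of nearly equal size. Obtain $M=[m_1,\dots,m_k]$ from Lemma 4, repeating until its conclusions hold.
> 2. Take as columns of $W$ the vectors
> $$w_j:=v_0+\frac\rho LAm_j\ \ (j\in[k]),\qquad w_b':=v_0-\frac{\rho}{L|I_b|}\sum_{j\in I_b}Am_j\ \ (b\in[d]).$$
> 3. For each $n$, let $y:=(L/\rho)M^{-1}x_n$ and $\psi_b:=\max_{j\in I_b}|y_j|$. Give $w_j$, $j\in I_b$, the coefficient $y_j+\psi_b$. Give $w'_b$ the coefficient $|I_b|\psi_b$. Let μ be the sum of these coefficients.
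> 4. For each $n$, add $(1-\mu)/2$ to the coefficient of $w_1'$, and $(1-\mu)/(2|I_1|)$ to that of each $w_j$ with $j\in I_1$.

Since $\|AM\|_\infty\le L$, we have $W\ge0$. The coefficients in Step 3 are nonnegative and represent $\mu v_0+Ax_n$. Step 4 adds $(1-\mu)v_0$. It remains to check that $\mu\le1$. By (4),
$$\mu\le3\sum_b|I_b|\psi_b\le 6CL\,\Gamma/\rho\le6CL\sqrt{2c_1},$$
which is at most one for a small enough $c_1$.

*Case 2: $\rho<\rho_0$.* Here any bound $O(k)$ suffices. Let $a_i^T$ be the rows of $A$. Since $\sum_i|a_i|^2=k$, at most $2k/c_0^2$ indices satisfy $|a_i|>c_0/\sqrt2$. We reproduce each corresponding row of the data with one factor.

Take $B$ from Lemma 2 and put $\lambda:=1/\sqrt{2k}$. By duality, every remaining row can be written as $a_i=B^Tz_i$ with $\|z_i\|_\infty\le|a_i|/(c_0\sqrt k)\le\lambda$. Linear programming finds such $z_i$, and we resample $B$ if it fails. With $y:=Bx_n$,
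$$v_0(i)+a_i^Tx_n=(\lambda\mathbf 1+z_i)^Ty^++(\lambda\mathbf 1-z_i)^Ty^-+(v_0(i)-1)+(1-\lambda\|y\|_1).$$
As $\|y\|_1\le\sqrt{2k}$, this is a nonnegative factorization of the remaining rows with $4k+2$ factors. ∎

*Proof of Theorem 3.* The case $K=1$ is rank-one NMF [1, Lemma 3], so let $K\ge2$. Let $\mathcal S$ be the column space of $V_K$, and let Π be the orthogonal projection onto it.

Suppose $\rho\ge4$, so that $\sin\alpha\le1/4$. Since $\sigma_1^2(V)\ge\cos^2\alpha\,\|V\|_{\rm F}^2$, the leading singular value is simple. Its right singular vector can be taken nonnegative. The left singular vector is then a nonnegative combination of the columns, so it lies in $\mathcal S\cap\mathcal C(u,\alpha)$. Hence $\bar u:=\Pi u$ satisfies
$$|u-\bar u|\le\sin\alpha,\qquad|\bar u|\ge\cos\alpha,\qquad\bar u\ge(\rho-1)\sin\alpha\,\mathbf 1.$$

By (2), each column of $V_K$ is a positive multiple of $\bar u+\Pi e$ with $|\Pi e|\le\sin\alpha$. Its angle θ with $\bar u$ is acute and satisfies $\sin\theta\le\sin\alpha/|\bar u|\le\tan\alpha$. The column is therefore a positive multiple of $\bar u+x$, where
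$$x\in\mathcal S\cap\bar u^\perp,\qquad |x|=|\bar u|\tan\theta\le\tfrac32\sin\alpha.$$
After dividing by $\frac32\sin\alpha$, we apply Lemma 5 with $k=K-1$ and with $\rho/2$ in place of ρ. The column scalings are absorbed into $H$. The claim follows from $K-1+\lceil y\rceil\le K+\lfloor y\rfloor$.

If $\rho<4$, project $V$ onto $\mathcal S+\operatorname{span}(u)$ instead. The error is at most $\|V-V_K\|_{\rm F}$. By (2), Lemma 5 applies with $v_0=u/\sin\alpha$ and $k\le K+1$. It uses $O(K)$ factors, which is the asserted bound in this range. ∎

**Corollary 6.** If $K\ge2$ and $\rho\ge C\sqrt\ell$ for a sufficiently large absolute constant $C$, then $V_K$ has nonnegative rank $K$. A globally optimal NMF of $V$ with inner dimension $K$ can be found in expected polynomial time.

*Proof.* Since $N\ge K$, we have $\log2\le\log K\le\ell$. The floor in Theorem 3 therefore vanishes. No factorization with inner dimension $K$ has smaller error than $V_K$. ∎

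We now turn to several cones.

**Theorem 7.** Suppose the columns of $V$ lie in $K$ given circular cones, each of margin at least $\rho\ge1$. In expected polynomial time, one can find $W,H\ge0$ with $\|V-WH\|_{\rm F}\le\|V-V_K\|_{\rm F}$ and inner dimension at most
$$3K+\big\lceil C(Ke^{-c\rho^2}+\ell/\rho^2)\big\rceil.$$

*Proof.* Let Π project onto the span of the axes and the columns of $V_K$. This space has dimension at most $2K$, and $\|V-\Pi V\|_{\rm F}\le\|V-V_K\|_{\rm F}$. Put $s_j:=\sin\alpha_j$. For a column $t(u_j+e)$ in the $j$-th cone,
$$\Pi\,t(u_j+e)=t(u_j-\rho s_j\mathbf 1)+ts_j(\rho\mathbf 1+\Pi e/s_j).$$
The first terms use the $K$ nonnegative vectors $u_j-\rho s_j\mathbf 1$. The second terms, for all cones together, are factored by Lemma 5 with $v_0=\rho\mathbf 1$. ∎

**Remark 1.** Under the separation assumption of [1], the cones need not be given. The greedy algorithm of [1] recovers the clusters, and (3) supplies a cone for each. Thus, in the setting of [1, Theorems 8 and 9], $O(K)$ nonnegative factors match the rank-$K$ SVD for every realization of the data.

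## IV. Lower Bounds

We now show that both terms in Theorem 3 are needed.

**Theorem 8.** For every $K\ge2$, $N\ge K^4$ and $\rho\ge1$, there is a rank-$K$ matrix $V$ with at most $4K$ rows and with $N$ columns in a circular cone of margin ρ, such that
$$\operatorname{rank}_+(V)\ge K+\big\lfloor c\big(Ke^{-C\rho^2}+\ell/\rho^2\big)\big\rfloor.$$

For this matrix the SVD error is zero, so no multiplicative comparison with the SVD is possible with fewer factors. Also, $\operatorname{rank}_+(V)>K$ whenever $1\le\rho\le c\sqrt\ell$. Corollary 6 is therefore sharp up to its constant.

The proof compares upper and lower estimates for the middle singular value $\sigma_*:=\sigma_{\lceil k/2\rceil}$ of a matrix built from $W$, where $k=K-1$. We state three lemmas first. Lemmas 9 and 11 are proved in Appendices B and C.

**Lemma 9.** For all large $k$, there is a $k$-dimensional subspace $\mathcal S\subset\mathbb R^{2k}$ with the following property. If $d\le k/12$ and the column space of $Z\in\mathbb R^{2k\times(k+d)}$ contains $\mathcal S$, then
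$$\sigma_*(Z)\le C\|Z\|_1/k^{3/2}.$$

**Lemma 10.** Let $P\in\mathbb R^{k\times(k+d)}$ with $1\le d\le k/8$. If the convex hull of its columns contains the ball of radius $r>0$ about the origin, then
$$\sigma_*(P)\ge\frac{rk}{6\sqrt d}.$$

*Proof.* The row space $\mathcal E$ of $P$ has codimension $d$. Let Π project onto the span of the right singular vectors numbered $\lceil k/2\rceil,\dots,k$. Its rank $m$ satisfies $m\ge k/2\ge4d$. For $t=P^T\theta$, we have $\max_jt_j\ge r|\theta|$ and $|\Pi t|\le\sigma_*(P)|\theta|$. Hence
$$|\Pi t|\le\sigma_*(P)/r\qquad\text{for all }t\in\mathcal E\text{ with }t\le\mathbf 1. \tag{5}$$

Put $R:=m/d-1$. On $\mathcal E\cap[-R,1]^{k+d}$, let $t$ maximize
$$\Psi(t):=|\Pi t|^2+\frac12\sum_j\Pi_{jj}(1-t_j)(t_j+R).$$
Let $J:=\{j:-R<t_j<1\}$ and $\tau:=\sum_{j\in J}\Pi_{jj}$.

By maximality, the quadratic form $\Pi-\frac12\operatorname{diag}(\Pi)$ is nonpositive on $\mathcal E\cap\mathbb R^J$. This subspace has codimension at most $d$ in $\mathbb R^J$. On it, Π has trace at least $\tau-d$, and $\operatorname{diag}(\Pi)$ has trace at most τ. Thus $\tau\le2d$. Only indices in $J$ contribute to the sum in Ψ, so
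$$\frac{Rm}2=\Psi(0)\le\Psi(t)\le|\Pi t|^2+\frac{d(R+1)^2}4.$$
Consequently,
$$|\Pi t|^2\ge\frac{m^2}{4d}-\frac m2\ge\frac{m^2}{8d}\ge\frac{k^2}{32d}.$$
Combining this with (5) proves the lemma. ∎

**Lemma 11.** For $k\ge2$, the unit ball of $\mathbb R^k$ contains a set $\mathcal X_1$ of $O(k^3\log k)$ points with the following property. Let $1\le d\le k$ and $\lambda\ge1$. If the convex hull of the columns of $P\in\mathbb R^{k\times(k+d)}$ contains $\mathcal X_1$ and $\sigma_*(P)\le\lambda\sqrt k/4$, then $d\ge ke^{-C\lambda^2}$.

*Proof of Theorem 8.* By decreasing $c$, we may assume that $K$ is large. Put $k:=K-1$ and $s:=\min\{k,\lfloor(\log N)/4\rfloor\}$, so that $s\ge c\ell$.

Split the coordinates of $\mathbb R^k$ into $\lceil k/s\rceil\le2k/s$ groups of size at most $s$. Let $\mathcal X_2$ be the union of $\frac12$-nets of the unit spheres of the corresponding coordinate subspaces. The hull of each net contains the ball of radius $\frac12$ in its subspace. By Cauchy–Schwarz, the hull of $\mathcal X_2$ contains the ball of radius $r:=\sqrt{s/(8k)}$.

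For large $K$, we have $|\mathcal X_2|\le k5^s\le N/2$ and $|\mathcal X_1|\le N/2$. Let $X\in\mathbb R^{k\times N}$ list the points of $\mathcal X_1\cup\mathcal X_2$, with repetitions if necessary. Let $A\in\mathbb R^{2k\times k}$ be an orthonormal basis of the subspace in Lemma 9, and define
$$V:=\rho\mathbf 1\mathbf 1^T+\frac1{\sqrt2}\begin{bmatrix}AX\\-AX\end{bmatrix}.$$
This matrix has $F=4k$ rows. It has rank $k+1$, because the columns of $X$ affinely span $\mathbb R^k$. By (2), its columns lie in the cone with axis $\mathbf 1/\sqrt F$ and $\sin\alpha=1/(\rho\sqrt F)$, whose margin is ρ.

Let $V=WH$ be an exact NMF of least inner dimension $k+d$, where $d\ge1$. It suffices to show that $d\ge c(Ke^{-C\rho^2}+\ell/\rho^2)$. Indeed, an integer $d\ge y>0$ satisfies $d-1\ge\lfloor y/2\rfloor$. We may therefore assume $d\le k/12$.

Scale each column of $W$ to have average entry ρ. The columns of $V$ have the same average, so every column of $H$ sums to one. Let $W_1,W_2$ be the upper and lower halves of $W$, and put
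$$Z:=(W_1-W_2)/\sqrt2,\qquad P:=A^TZ.$$
Then $ZH=AX$, so the column space of $Z$ contains that of $A$. Also $\|Z\|_1\le\|W\|_1\le8\rho k^2$. Lemma 9 gives
$$\sigma_*(P)\le\sigma_*(Z)\le C\rho\sqrt k. \tag{6}$$

On the other hand, $PH=X$, so the hull of the columns of $P$ contains $\mathcal X_1\cup\mathcal X_2$. By (6), Lemma 10 yields $d\ge cr^2k/\rho^2\ge c\ell/\rho^2$, and Lemma 11 yields $d\ge ke^{-C\rho^2}$. Averaging the two bounds completes the proof. ∎

## V. Conclusion and Future Work

### A. Summary of Contributions

For data in a circular cone inside the orthant, (1) determines the worst-case number of extra factors that NMF needs to match the SVD, up to absolute constants in front and in the exponent. Containment alone limits this number to $O(K)$. A margin of order $\sqrt{\min\{K,\log N\}}$ removes it, and makes the NMF problem efficiently solvable.

### B. Future Work and Open Problems

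1. Our lower bound requires $N\ge K^4$. The threshold may be smaller when $N$ is proportional to $K$.
2. We have not optimized the constants or evaluated Algorithm 1 numerically. The best constant in the exponent of (1) is open.
3. The term $3K$ in Theorem 7 may be reducible when the axes are well conditioned.
4. Theorem 8 concerns the existence of factorizations. We do not determine the complexity of NMF below the threshold.

## Appendix A: Proof of Lemma 4

We first construct a map that forces all entries of $Ax$ to be bounded while barely moving a Gaussian vector in any fixed direction. Maps on $\mathbb R^k$ are applied to matrices column by column.

Let $a_i^T$ be the rows of $A$, and put $\eta(t):=L\operatorname{artanh}(t/L)$ for $|t|<L$. Define
$$T(g):=\arg\min_{\|Ax\|_\infty<L}\ \frac12\sum_i(a_i^Tx)\,\eta(a_i^Tx)-g^Tx,\qquad\xi(g):=g-T(g).$$

**Lemma 12.** The maps $T$ and ξ are smooth, odd and 1-Lipschitz. For standard Gaussian $g$,
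$$\mathbb E\,\xi(g)\xi(g)^T\preceq\varepsilon I,\qquad\varepsilon:=e^{8/L^2}-1.$$

*Proof.* Direct differentiation gives $(t\eta(t)/2)''=\eta'(t)^2\ge1$. The objective is thus strongly convex, and it tends to infinity at the boundary of its bounded domain. Its Hessian at the minimizer is
$$Q(g):=\sum_i\eta'(a_i^TT(g))^2a_ia_i^T\succeq I.$$
By the inverse function theorem, $T$ is smooth with $\nabla T=Q^{-1}$, and $\nabla\xi=I-Q^{-1}$. Both Jacobians have norm at most one. Both maps are odd by symmetry.

Let $y_i(g):=\eta(a_i^TT(g))$, and write $\eta_i':=\eta'(a_i^TT(g))$. Since $(\eta_i')^2a_ia_i^T\preceq Q$,
$$|\nabla y_i|^2=(\eta_i')^2a_i^TQ^{-2}a_i\le(\eta_i')^2a_i^TQ^{-1}a_i\le1.$$
Thus $y_i$ is 1-Lipschitz, and it has mean zero because it is odd. Moreover,
$$(\eta_i')^2=\cosh^4(y_i/L)\le\cosh(4y_i/L).$$
Lemma 1(a) gives $\mathbb E(\eta_i')^2\le e^{8/L^2}$, and hence $\mathbb EQ\preceq(1+\varepsilon)I$.

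Finally, $(I-Q^{-1})^2\preceq Q-I$. For a unit vector θ, the variance bound in Lemma 1(a) yields
$$\mathbb E(\theta^T\xi)^2\le\theta^T(\mathbb EQ-I)\theta\le\varepsilon.\qquad∎$$

**Lemma 13.** For every $\kappa>0$ there is an $L$, independent of $k$, $F$ and $A$, such that $\mathbb E\|\xi(G)\|_2\le\kappa\sqrt k$ for every standard Gaussian matrix $G$ with $k$ rows and at most $k$ columns.

*Proof.* We may assume that $G$ is square. Let $\beta:=\sqrt\varepsilon<1$. Separating the $\lfloor\beta k\rfloor$ entries of largest magnitude, we write each unit vector as $x'+x''$. Here $x'$ has at most $\beta k$ nonzero entries, $|x'|\le1$, and $\|x''\|_\infty\le(\beta k)^{-1/2}$.

The columns $\xi_j$ of $\xi(G)$ are independent and centered. By Lemmas 1(d) and 12,
$$\mathbb E\sup_{x''}|\xi(G)x''|\le(\beta k)^{-1/2}\,\mathbb E\sup_{|\theta|=1}\sum_j|\theta^T\xi_j|\le3\sqrt{\varepsilon k/\beta}.$$

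For a fixed unit vector $x$, the function $|\xi(G)x|$ is 1-Lipschitz in $G$ and has mean at most $\sqrt{\varepsilon k}$. Taking a $\frac12$-net of the unit sphere on each possible support of $x'$ uses at most $(5e/\beta)^{\beta k}$ points. Lemma 1(a) therefore gives
$$\mathbb E\sup_{x'}|\xi(G)x'|\le2\sqrt{\varepsilon k}+2\sqrt{2\beta k\log(5e/\beta)}.$$
After division by $\sqrt k$, both bounds tend to zero as $L\to\infty$. ∎

*Proof of Lemma 4.* For $k$ below an absolute constant, $M=I$ works. Assume that $k$ is large.

A square Gaussian matrix is badly conditioned, so we assemble one from Gaussian pieces with mutually orthogonal ranges. Write $k=k_1+k_2+k_3$, where $1\le k_i\le k/2$ and each $k_i$ has the parity of $k$. Take independent standard Gaussian $G_i\in\mathbb R^{k\times k_i}$, and let $S$ be block diagonal with blocks $(G_i^TG_i)^{1/2}$. Let $O$ be uniform on $SO(k)$ and independent of $S$. The procedure returns
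$$M:=T(OS).$$
This takes $k$ convex minimizations, and $\|AM\|_\infty<L$ by construction.

*Conditioning.* By the polar decomposition, each of the three column groups of $OS$ is a standard Gaussian matrix. By Lemma 13 and Markov's inequality, we can fix $L$ so that $\|\xi(OS)\|_2\le\sqrt k/8$ with probability at least $0.99$. By Lemma 1(a) and (b), all singular values of $S$ lie in $[\sqrt k/4,2\sqrt k]$ with probability at least $0.99$.

Hence, with probability at least $0.89$, the matrix $S$ satisfies these bounds and the set
$$\mathcal G:=\{O:\|\xi(OS)\|_2\le\sqrt k/8\}$$
has measure at least $0.9$. Fix such an $S$. On $\mathcal G$ we have $\|M^{-1}\|_2\le8/\sqrt k$. The left side of (4) is then at most $8\sqrt{d/k}$, which proves (4) when $\log N\ge k$.

*Coefficients.* Fix $n$, and define $f(O):=M^{-1}x_n$ on $\mathcal G$. For $O,O'\in\mathcal G$,
$$|f(O)-f(O')|\le\frac{64}k\|T(OS)-T(O'S)\|_{\rm F}\le\frac{128}{\sqrt k}\|O-O'\|_{\rm F}.$$
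By Kirszbraun's theorem, $f$ extends to $SO(k)$ with the same Lipschitz constant. Lemma 1(c) gives
$$\mathbb P(|f_j-\mathbb Ef_j|\ge t/k)\le2e^{-ct^2}. \tag{7}$$

Let $D$ be the diagonal sign matrix that negates the column group containing $j$ and one other group. The parity condition gives $\det D=1$, and $D$ commutes with $S$. Since $T$ is odd, the map $O\mapsto OD$ preserves $\mathcal G$ and negates $f_j$ there. Thus $f_j\ge0$ and $f_j\le0$ each have probability at least $0.45$. By (7), this forces $|\mathbb Ef_j|\le C/k$.

It follows from (7) that $h:=\sum_b\max_{j\in I_b}|f_j|$ satisfies
$$\mathbb Eh\le C\,\frac dk\sqrt{\log(4k/d)}.$$
The function $h$ is $128\sqrt{d/k}$-Lipschitz. By Lemma 1(c),
$$h\le\mathbb Eh+\frac Ck\sqrt{d\log(20N)}$$
except with probability $1/(10N)$. A union bound over $n$, together with $O\in\mathcal G$, proves (4) when $\log N<k$. The overall success probability is at least $0.89\cdot0.8>1/2$. ∎

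## Appendix B: Proof of Lemma 9

Put $q:=\lfloor k/12\rfloor$. We take $\mathcal S:=\ker\Phi$ for a suitable realization of a standard Gaussian $\Phi\in\mathbb R^{k\times2k}$.

For a large constant Λ, let $\mathcal Z$ be the set of $2k\times2k$ matrices with entries in $\Lambda\mathbb Z$ and entrywise $\ell_1$ norm at most $4k^2$. There are at most $\binom{2D+s}{s}$ integer vectors in $\mathbb R^D$ with $\ell_1$ norm at most $s$. Hence
$$|\mathcal Z|\le(3e\Lambda)^{4k^2/\Lambda}.$$

For each $Z'\in\mathcal Z$, fix a matrix $U'$ of its $3q$ leading left singular vectors. Then $\Phi U'$ is a standard Gaussian $k\times3q$ matrix. Its Frobenius distance from the matrices of rank at most $2q$ is a 1-Lipschitz function. By Lemma 1(b), this distance has mean at least
$$\sqrt q\,(\sqrt k-\sqrt{3q})\ge\sqrt{qk}/2.$$
The distance is also at most $\sqrt q\,\sigma_{2q+1}(\Phi U')$. Lemma 1(a) therefore gives
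$$\sigma_{2q+1}(\Phi U')\ge\sqrt k/4 \tag{8}$$
except with probability $e^{-qk/32}$. For Λ and $k$ large, a union bound lets us fix a full-rank Φ such that $\|\Phi\|_2\le3\sqrt k$ and (8) holds for every $Z'\in\mathcal Z$.

Now let $Z$ be as in the lemma. Scale it so that $\|Z\|_1=4k^2$, and pad it with zero columns to make it square. Its column space has dimension at most $k+d$ and contains $\ker\Phi$. Thus $\operatorname{rank}(\Phi Z)\le d\le q$.

Round the entries of $Z$ toward zero to multiples of Λ. This gives $Z=Z'+E$ with $Z'\in\mathcal Z$ and $\|E\|_{\rm F}^2\le4\Lambda k^2$. Hence $\sigma_{q+1}(E)\le\omega:=2k\sqrt{\Lambda/q}$. By (8) and Weyl's inequalities,
$$\frac{\sqrt k}4\,\sigma_{3q}(Z')\le\sigma_{2q+1}(\Phi Z')\le\sigma_{q+1}(\Phi Z)+\sigma_{q+1}(\Phi E)\le3\sqrt k\,\omega.$$
We conclude that
$$\sigma_*(Z)\le\sigma_{4q}(Z)\le\sigma_{3q}(Z')+\sigma_{q+1}(E)\le13\,\omega\le C\sqrt k.$$
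Undoing the scaling proves the lemma. ∎

## Appendix C: Proof of Lemma 11

We use two published results.

- Polytopes in $\mathbb R^k$ with at most $m$ vertices form a class of VC dimension $O(k^2m\log m)$ [23].
- For a probability measure and a class of VC dimension $D$, some $O(D)$ points of the support meet every member of measure at least $1/16$ [24].

Let $g$ be standard Gaussian in $\mathbb R^k$. Apply these results to the complements of polytopes with at most $2k$ vertices. As the measure, use the law of $g/(4\sqrt k)$ conditioned on the unit ball, an event of probability at least $15/16$. We obtain a set $\mathcal X_1$ of $O(k^3\log k)$ points. Every such polytope containing $\mathcal X_1$ contains $g/(4\sqrt k)$ with probability at least $(15/16)^2\ge7/8$.

Let $P$ be as in the lemma and put $\tilde P:=4\sqrt kP$. The hull of its columns has positive measure, so $\tilde P$ has rank $k$ and its kernel $\mathcal N$ has dimension $d$. Let $\tilde P^\dagger$ be its pseudoinverse. With probability at least $7/8$, the vector $y:=\tilde P^\dagger g$ lies in the convex set
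$$\mathcal D:=\{h\ge0:\mathbf 1^Th=1\}+\mathcal N.$$

Define Π as in Lemma 10. Since $\sigma_*(\tilde P)\le\lambda k$, the covariance of $y$ dominates $(\lambda k)^{-2}\Pi$. We can therefore realize $y$ as $z/(\lambda k)+y'$, where $z$ and $y'$ are independent centered Gaussian vectors and $z$ has covariance Π. Both $z/(\lambda k)\pm y'$ have the law of $y$. By convexity, $z/(\lambda k)\in\mathcal D$ with probability at least $3/4$.

Also, $\|z\|_1\le\sqrt{2k}\,|z|\le3k$ with probability at least $3/4$. Hence, with probability at least $1/2$,
$$z+\psi\ge0\quad\text{for some }\psi\in\mathcal N\text{ with }\|\psi\|_1\le4\lambda k. \tag{9}$$

We next bound the probability of (9) from above. Fix ψ with $\|\psi\|_1\le4\lambda k$. Since $\operatorname{tr}\Pi\ge k/2$ and there are at most $2k$ coordinates, at least $k/4$ indices satisfy $\Pi_{jj}\ge1/8$. At least $k/8$ of these also satisfy $\psi_j\le32\lambda$. For each of them,
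$$\mathbb E(z_j+\psi_j)^-\ge\mathbb P(z_j\le-33\lambda)\ge e^{-C\lambda^2}.$$
Thus $\mathbb E\|(z+\psi)^-\|_1\ge2\delta k$, where $\delta:=e^{-C_1\lambda^2}$ for an absolute constant $C_1$. The function $\|(z+\psi)^-\|_1$ is $\sqrt{2k}$-Lipschitz in $z$, so Lemma 1(a) gives
$$\mathbb P\big(\|(z+\psi)^-\|_1\le\delta k\big)\le e^{-\delta^2k/4}.$$

The admissible ψ in (9) have a $\delta k$-net in the $\ell_1$ norm with at most $(12\lambda/\delta)^d$ points. If (9) holds, some net point $\psi'$ satisfies $\|(z+\psi')^-\|_1\le\delta k$. Therefore
$$\tfrac12\le(12\lambda/\delta)^d\,e^{-\delta^2k/4}.$$
Since $d\ge1$, it follows that
$$d\ge\frac{\delta^2k}{4\log(24\lambda/\delta)}\ge ke^{-C\lambda^2}.\qquad∎$$
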